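# Model-Free Exploration in Smooth Adversarial Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for exploration with general function approximation usually rest on a stationary environment, on episodic resets, and on a function class that models the dynamics or is closed under Bellman backups. We show that none of these is needed when observations are *smooth*, meaning that the law of each observation given the past has density at most $C$ with respect to a fixed, unknown probability measure. Every Low-Rank MDP of dimension $d$ is smooth with $C=2d$.

Our algorithm, **Relay**, acts along a single trajectory of an environment that may be non-Markov and controlled by an adaptive adversary. Given a class $\mathcal F$ of policy–value pairs, it competes with every pair that satisfies a one-sided Bellman inequality. With $A$ actions and values in $[0,B]$, its regret after $T$ rounds is
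$$\widetilde O\Big(B\sqrt{C(C+A)\,T\log|\mathcal F|}\Big).$$
This gives $\sqrt T$ regret from realizability alone in pushforward-coverable MDPs, in average-reward Low-Rank MDPs, and in smooth zero-sum Markov games with an unobserved opponent. The algorithm passes control between hypotheses through an auction whose prices are learned online.

## 1 Introduction

To explore a large state space, a learner must predict what will happen under policies it has not tried. The theory of reinforcement learning justifies such predictions by assuming that the environment is a fixed, structured process that can be restarted. Many environments are not of this kind. They contain other agents, drift over time, or hide part of their state. This raises two questions:

1. Which property of the dynamics makes exploration possible, and does it survive the loss of stationarity and of the Markov property?
2. How little can the function class represent while still supporting exploration?

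Our starting point is the work of Mhammedi, Block, Foster and Rakhlin (2023) on Low-Rank MDPs, whose transition densities have the form
$$P(x'\mid x,a)=\mu^\star(x')^\top\phi^\star(x,a),\qquad \phi^\star(x,a)\in\mathbb R^d. \tag{1}$$
Their algorithm, VoX, learns features from a class containing $\phi^\star$ and explores with a barycentric spanner. They ask for regret guarantees, and for a more general exploration basis that reaches beyond (1). Existing approaches to general function approximation have at least one of the following limitations:

1. They need the class to contain the true features or model, or to be Bellman complete (Mhammedi et al., 2023; Xie et al., 2023; He et al., 2024).
2. They need a simulator that can revisit earlier states (Mhammedi et al., 2024).
3. They need a policy to induce the same distribution each time it is run (Jiang et al., 2017; Dong et al., 2020).

**Contributions.** We keep only one consequence of (1): all next-observation laws are dominated by a multiple of one probability measure. We call this *smoothness*. From the function class we ask for one policy and one value function that together satisfy a Bellman *inequality*. We call such a pair a *certificate*.

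Our main result (Theorem 3.1) is that smoothness and a certificate suffice for $\sqrt T$ regret. The environment is otherwise arbitrary, and it is never reset. The dependence on $T$, $A$ and $\log|\mathcal F|$ is optimal up to logarithmic factors. To our knowledge, each of the following consequences is new.

- **Markov games.** In a smooth zero-sum game, a player whose class contains a minimax policy and the value function secures the value with $\sqrt T$ regret. The opponent's actions may be infinite in number and unobserved.
- **Average reward.** In Low-Rank MDPs, realizability of one policy and its bias function gives $\sqrt T$ regret, with no completeness or mixing assumption.
- **Pushforward coverability.** $Q^\star$-realizability gives $\sqrt T$ regret without a simulator.

The result is primarily statistical. Relay runs in time nearly linear in $|\mathcal F|$ per round, or in polynomial time given a sampling oracle (Theorem 3.5). We do not show that it can be implemented with the oracles used by VoX.

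| | Structure | Function class | Adversarial dynamics | Single trajectory | Guarantee |
|---|---|---|---|---|---|
| VoX (Mhammedi et al., 2023) | low rank | true features | no | no | PAC |
| OLIVE (Jiang et al., 2017) | Bellman rank | realizable | no | no | PAC |
| AVE (Dong et al., 2020) | Bellman rank | realizable | no | no | $\sqrt T$ |
| GOLF (Xie et al., 2023) | coverability | complete | no | no | $\sqrt T$ |
| SimGolf (Mhammedi et al., 2024) | coverability, simulator | realizable | no | no | PAC |
| LOOP (He et al., 2024) | eluder-type | complete | no | yes | $\sqrt T$ |
| **Relay** | smoothness | one certificate | **yes** | **yes** | $\sqrt T$ |

*Table 1: Exploration with general function approximation. All the structural conditions cover Low-Rank MDPs. Bounded Bellman rank and coverability also cover some environments that are not smooth.*

**Organization.** Section 2 defines the setting. Section 3 presents the algorithm, its guarantee and the applications. Section 4 lists open problems. All proofs are in the appendix.

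## 2 Problem Setting

### 2.1 Smooth Environments

Let $\mathcal X$ be a standard Borel space and $\mathcal A$ a set of $A$ actions. In round $t=1,\dots,T$, the learner sees $x_t\in\mathcal X$ and chooses $a_t\in\mathcal A$. It then receives a reward $r_t\in[0,1]$ and the next observation, drawn as
$$(r_t,x_{t+1})\sim \mathsf K_t(\cdot\mid \mathcal H_t,a_t),\qquad \mathcal H_t=(x_1,a_1,r_1,\dots,x_t).$$
The kernels $\mathsf K_t$ are unknown. They may depend on the whole history and may be designed with knowledge of the algorithm.

**Definition 2.1 (Smoothness).** For $C\ge1$ and $\xi\ge0$, the environment is *$(C,\xi)$-smooth* if there is a probability measure $\rho$ on $\mathcal X$ such that
$$\mathsf K_t(x_{t+1}\in E\mid\mathcal H_t,a)\le C\rho(E)+\xi$$
for all rounds $t$, histories $\mathcal H_t$, actions $a$ and measurable sets $E$. It is *$C$-smooth* if this holds with $\xi=0$.

The learner knows $C$, but not $\rho$ or $\xi$. For a stationary MDP, $C$-smoothness is the condition called pushforward coverability (Xie and Jiang, 2021; Amortila et al., 2024; Mhammedi et al., 2024). The following standard fact is proved in Appendix F.

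**Lemma 2.2.** If the next-observation laws span a vector space of dimension at most $d$, the environment is $2d$-smooth.

The lemma covers (1), even if an adversary chooses the vector $\phi^\star$ afresh in every round. It also covers POMDPs with $d$ hidden states. An environment whose next-observation laws are within total variation $\xi$ of such a family is $(2d,\xi)$-smooth.

### 2.2 Online Reinforcement Learning and Certificates

**Function approximation and desiderata.** The learner has a finite class $\mathcal F$ of *hypotheses* $f=(\pi_f,V_f)$. Here $\pi_f:\mathcal X\to\Delta(\mathcal A)$ is a randomized policy, $V_f:\mathcal X\to[0,B]$ is a value function, and $B\ge1$. We write $\mathbb E_t^f$ for expectation given $\mathcal H_t$ when $a_t\sim\pi_f(\cdot\mid x_t)$.

**Definition 2.3 (Certificate).** A hypothesis $f$ *certifies the gain* $g\in[0,1]$ if, for every round and every history the environment can generate,
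$$\mathbb E_t^f\big[r_t+V_f(x_{t+1})\big]\ \ge\ g+V_f(x_t). \tag{2}$$

Summing (2) shows that $\pi_f$ earns at least $gT-B$ in expectation. The goal is to earn nearly as much without knowing $f$ or $g$.

In an average-reward MDP, a policy with constant gain and its bias function satisfy (2) with equality. In a zero-sum game, a minimax policy satisfies only the inequality, since the opponent may play badly. Certificates also tolerate misspecification: changing $V_f$ by $\varepsilon$ in sup norm lowers the certified gain by at most $2\varepsilon$.

**Remark 2.4 (Role of the assumptions).** Without a structural condition, realizability admits sample complexity lower bounds exponential in the horizon (Krishnamurthy et al., 2016). With policies but no value functions, exponential lower bounds hold even in Low-Rank MDPs (Sekhari et al., 2021). Competing with the best policy in hindsight is exponentially hard even in tabular Markov games (Tian et al., 2021).

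**Additional preliminaries.** The notation $\widetilde O$ hides factors polylogarithmic in the number of rounds. For a set $S\subseteq\mathcal F$ clear from context, we equip $\mathbb R^S$ with
$$\langle u,v\rangle=\frac1{|S|}\sum_{f\in S}u(f)v(f),\qquad \|u\|^2=\langle u,u\rangle .$$
We regard $V(x)=(V_f(x))_{f\in S}$ and $\pi(a\mid x)=(\pi_f(a\mid x))_{f\in S}$ as vectors. Products and positive parts of vectors are coordinatewise.

## 3 Relay: Algorithm and Main Results

### 3.1 Challenges and Related Work

Policy covers, including those built by VoX, are useful because replaying a policy reproduces its distribution. An adversary need not allow this. OLIVE relies on stationarity too, and its analysis needs the average Bellman errors of a good hypothesis to vanish, whereas (2) controls only their sign.

To see the remaining difficulty, fix a target gain $g$ and define the Bellman residuals
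$$\delta_t(f)=g+V_f(x_t)-r_t-V_f(x_{t+1})\in[-2B,2B].$$
If the learner follows hypothesis $f_t$ in round $t$, then
$$\sum_t(g-r_t)=\underbrace{\sum_t\delta_t(f_t)}_{\text{residuals}}+\underbrace{\sum_t\big(V_{f_t}(x_{t+1})-V_{f_{t+1}}(x_{t+1})\big)}_{\text{handover loss}}+O(B). \tag{3}$$

The two terms are in conflict. Keeping one hypothesis makes the handover loss zero, but may refute only that hypothesis. Drawing $f_t$ uniformly in every round tests all hypotheses at once, as in EXP4 (Auer et al., 2002). But a hypothesis may steer toward observations that it values and its successor does not, so the handover loss can be of order $B$ per round.

### 3.2 The Relay Algorithm

Relay uses the parameters
$$\Lambda=2\log T,\quad L=\log_2(2|\mathcal F|),\quad \beta=\sqrt{\frac{CT}{B^2L(C+A\Lambda)}},\quad \eta=\frac1{32AB^2\beta},\quad R=\frac{409\,CT}{\beta}.$$
Its main subroutine, Auction, takes a set $S$ of hypotheses and a target $g$. It earns nearly $g$ per round until it has refuted more than half of $S$.

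**Bids.** Each hypothesis has a *price* $c(f)\ge0$. Given an observation $x$ and a nonempty set $S'\subseteq S$ of surviving hypotheses, define the *bids*
$$b(x;c,S')=\beta\,\mathbf 1_{S'}\big(V(x)-c-u\big)_+, \tag{4}$$
where $u=u(x;c,S')$ is the unique real number for which $\langle b,1\rangle=1$.

Control passes to a uniformly random hypothesis with a positive bid. Suppose these hypotheses form a $1/m$ fraction of $S$. Testing them by importance weighting has variance proportional to $m$. By (4), their price-adjusted values exceed the level $u$ by exactly $m/\beta$ on average. This surplus pays for the variance.

**Prices.** The outgoing hypothesis may also lie above the level $u$, by its bid divided by $\beta$. If each hypothesis bid $O(1)$ on average under $\rho$, smoothness would bound this loss by $O(C/\beta)$ per round, whatever the adversary did. The prices aim at this balance.

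We cannot compute averages under $\rho$. However, if the hypotheses now in control tend to bid much more than $C$ at the next observation, smoothness implies that they also bid too much under $\rho$. We therefore raise their prices in proportion to that bid.

---

**Algorithm 1.** Auction$(S,g,n)$

Number the rounds of this call from $1$. Set $S_1=I_1=S$ and $c_1=Z_0=0\in\mathbb R^S$. For $t=1,2,\dots$:

1. Set $S_{t+1}=\{f\in S_t: Z_{t-1}(f)\le\Lambda\}$, $\ m_t=|S|/|I_t|$ and $w_t=m_t\mathbf 1_{I_t}$.
2. Draw $f_t$ uniformly from $I_t$, play $a_t\sim\pi_{f_t}(\cdot\mid x_t)$, and observe $r_t,x_{t+1}$.
3. *Scores.* Set
$$v_t=\frac{w_t\,\pi(a_t\mid x_t)}{\langle w_t,\pi(a_t\mid x_t)\rangle},\qquad y_t=\eta v_t(\delta_t+2B),\qquad Z_t=Z_{t-1}+y_t-\tfrac12y_t^2-2\eta Bw_t .$$
4. If $t=n$ or $|S_{t+1}|<|S|/2$, return $S_{t+1}$.
5. *Handover.* Set $b_t=b(x_{t+1};c_t,S_{t+1})$ and $I_{t+1}=\{f:b_t(f)>0\}$.
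6. *Prices.* Set
$$\kappa_t=\langle v_t,b_t\rangle,\qquad s_t=\frac{\kappa_t}{5B\beta^2(36C+m_t)},\qquad c_{t+1}=c_t+s_tw_t .$$
If $\langle c_{t+1},1\rangle>B$, reset $c_{t+1}=0$.

---

Step 1 removes hypotheses with a delay of one round. This makes the bid function in step 5 known before $a_t$ is drawn.

**Putting everything together.** Repeated calls to Auction either earn the target or refute it. The outer loop searches for the right target.

---

**Algorithm 2.** Relay$(\mathcal F,C,T)$

Set $\bar g=\sigma=1$. Repeat the following *trial*, stopping after $T$ rounds in total.

1. Set $g=(\bar g-\sigma)_+$ and $S=\mathcal F$. Give the trial a budget of $\lceil R/\sigma\rceil$ rounds.
2. While $S\ne\emptyset$ and budget remains, set $S\leftarrow$ Auction$(S,g,n)$. Here $n$ is the number of rounds left in the budget or in the run, whichever is smaller.
3. If $S=\emptyset$, the trial is *refuted*: set $\bar g\leftarrow g$ and $\sigma\leftarrow2\sigma$. Otherwise it has *expired*: set $\sigma\leftarrow\sigma/2$.

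---

### 3.3 Main Guarantee for Relay

**Theorem 3.1 (Main theorem).** Let $T\ge2$, and let the environment be $(C,\xi)$-smooth. If some $f^\star\in\mathcal F$ certifies the gain $g^\star$, then Relay satisfies
$$g^\star T-\mathbb E\sum_{t=1}^Tr_t\ \le\ O\Big(B\sqrt{C\,(C+A\log T)\,T\log(2|\mathcal F|)}\cdot\log T\Big)+30B\xi T .$$

The misspecification term carries no factor of $C$, $A$ or $\log|\mathcal F|$.

Realizable stochastic contextual bandits are a special case with $B=C=1$: take $V_f(x)$ to be the best mean reward predicted at $x$. The $\Omega(\sqrt{AT\log|\mathcal F|/\log A})$ lower bound of Agarwal et al. (2012) therefore shows that the dependence on $T$, $A$ and $\log|\mathcal F|$ is optimal up to logarithmic factors.

**Applications.** Lemma 2.2 and Theorem 3.1 immediately give the first corollary.

**Corollary 3.2 (Average reward).** Consider an MDP of the form (1). Suppose $\mathcal F$ contains a policy with gain $g$ together with its bias function, shifted to lie in $[0,B]$. Then Relay has regret $\widetilde O\big(B\sqrt{d(d+A)T\log(2|\mathcal F|)}\big)$ relative to $g$.

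Next consider $K$ episodes of length $H$. Each observation records its layer $h$, and each episode starts with an independent draw from a fixed law $\rho_1$. Value functions take values in $[0,1]$ and are zero after layer $H$. Rewards and transitions may still depend on the entire past.

**Corollary 3.3 (Episodic problems and Markov games).** Suppose that for each $h<H$, every conditional law of $x_{h+1}$ is at most $C\rho_{h+1}$, for a fixed probability measure $\rho_{h+1}$. Suppose some $f\in\mathcal F$ and $\varepsilon\ge0$ satisfy, after every history,
$$\mathbb E^f[r_h+V_f(x_{h+1})]\ge V_f(x_h)-\varepsilon . \tag{5}$$
Then Relay, run on a class of size $(K+1)|\mathcal F|$, has expected total reward at least
$$K\,\mathbb E_{\rho_1}[V_f]-\widetilde O\Big(H\sqrt{C(CH+A)K\log(2|\mathcal F|)}\Big)-\varepsilon HK .$$
When returns lie in $[0,1]$, condition (5) holds in each of these cases:

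1. The environment is an MDP and $f=(\pi,V^\pi)$ for any policy $\pi$.
2. The environment is an MDP, and $f$ is the greedy policy and value of a $[0,1]$-valued function within $\varepsilon/2$ of $Q^\star$ in sup norm.
3. The environment is a simultaneous-move zero-sum Markov game with an arbitrary, unobserved opponent, and $f$ consists of a Markov-perfect minimax policy and the value function.

In Low-Rank MDPs, the average regret falls below $\epsilon$ after $\widetilde O((d^2H^3+dAH^2)\log|\mathcal F|/\epsilon^2)$ episodes. This improves on the $\widetilde O(d^2AH^3\log|\mathcal F|/\epsilon^2)$ episodes used by OLIVE. Case 2 covers the setting of Mhammedi et al. (2023) with linear rewards, by taking a net of linear functions of their candidate features.

**Delayed smoothness.** Some processes become smooth only after several steps. An example is a POMDP in which $x_t$ is a window of recent observations and actions.

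**Theorem 3.4.** Suppose that from every history, and for every $f\in\mathcal F$, following $\pi_f$ for $\ell$ rounds leads to an observation with law at most $C\rho$. Then a variant of Relay has regret $\widetilde O\big((B+\ell)\sqrt{C(C+A^\ell)T\log(2|\mathcal F|)}\big)$ relative to every certified gain.

**Efficiency.** The price and score of a hypothesis depend on the other hypotheses only through a few numbers per round. Once these are recorded, any $f\in\mathcal F$ can be tested against a completed call in $O(T)$ operations. A *version-space sampler* returns a uniformly random hypothesis that passes a given list of such tests, or reports that none exists.

**Theorem 3.5.** Given a version-space sampler, the bound of Theorem 3.1 can be attained with $\mathrm{poly}(T,A)$ sampler calls, hypothesis evaluations and arithmetic operations.

**Analysis and proof techniques.** The key step is Lemma D.3. Up to a linear term, its potential is the dual objective of a quadratically regularized transport problem between the hypotheses and $\rho$. The algorithm cannot evaluate this potential. Yet whenever the expected outgoing bid is large, smoothness forces step 6 to decrease it in expectation. This is the only use of smoothness, and the proof never compares the kernels of two different rounds.

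## 4 Discussion

Domination of the next-observation laws by one measure is enough for exploration from realizability alone. Linearity, stationarity, the Markov property and resets can all be dropped, at no cost in the exponent of $T$.

Three questions remain. Can the same rate be attained with supervised learning oracles? Ordinary regression is insufficient already in Block MDPs, under a cryptographic assumption (Golowich et al., 2024), but oracles on pairs of observations (Rohatgi and Foster, 2025) are a natural candidate. What is the optimal dependence on $B$ and $C$? And can $\log|\mathcal F|$ be replaced by a VC-type dimension when $\rho$ is unknown?

## A Additional Related Work

**Realizability and coverage.** OLIVE already competes with the best hypothesis that satisfies Bellman equations on average, whether or not it is optimal. Xie and Jiang (2021) showed that $Q^\star$-realizability suffices offline when the data distribution dominates all transitions and covers all actions. Amortila et al. (2024) explore under pushforward coverability using an additional class of weight functions. Recent work on Low-Rank MDPs weakens the oracles (Huang et al., 2026) or sharpens the rates (arXiv:2612.28975). All of these concern stationary environments.

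**Games and adversaries.** Tian et al. (2021) obtained $K^{2/3}$ regret relative to the value of a tabular Markov game with an unobserved opponent. Appel and Kosoy (2025) developed a model-based theory of robust decision making, with $\sqrt K$ regret in the tabular case. Jin et al. (2022) treat games with general value classes under completeness. Definition 2.1 is the smoothness condition from online learning (Rakhlin et al., 2011; Haghtalab et al., 2021; Block et al., 2022), with an unknown base measure as in Block et al. (2024).

**Algorithmic ingredients.** Baum (1999) and Chang et al. (2020) let agents bid for control of a decision process. Switching to the policy of highest predicted value is related to generalized policy improvement (Barreto et al., 2017). Balancing by prices goes back to Bertsekas (1988). Formula (4) is the form of a quadratically regularized transport plan (Blondel et al., 2018), and Genevay et al. (2016) optimize transport duals using samples from the marginal. Our price update has no samples from $\rho$. The scores combine EXP4-style importance weights with a test supermartingale and the classical halving argument.

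## B Organization of the Appendix

Appendix C studies the bids and the potential. Appendix D analyzes Auction, and Appendix E proves Theorem 3.1. Appendix F proves the applications, and Appendix G proves Theorems 3.4 and 3.5.

If $\beta<1$, then $R>T$ and Theorem 3.1 is trivial. We assume $\beta\ge1$ from now on.

## C Analysis Tools: Bids and the Transport Potential

Fix $S$. For nonempty $S'\subseteq S$, let $\mathcal W(S')$ be the set of vectors $q\ge0$ supported on $S'$ with $\langle q,1\rangle=1$. Define
$$U(x;c,S')=\max_{q\in\mathcal W(S')}\Big\{\langle q,V(x)-c\rangle-\frac{\|q\|^2}{2\beta}\Big\},\qquad \Phi(c,S')=4\langle c,1\rangle+\mathbb E_{x\sim\rho}\,U(x;c,S').$$
Shrinking $S'$ cannot increase $\Phi$.

**Lemma C.1.** Let $c\ge0$ and $|S'|\ge|S|/2$.

(a) If $\langle c,1\rangle\le B$, then $V_f(x)-c(f)-u(x;c,S')\le5B$ for all $f\in S$ and all $x$. In particular, every bid is at most $5B\beta$.

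(b) For every $z\in\mathbb R^S$,
$$\Phi(c+z,S')\le\Phi(c,S')+4\langle z,1\rangle-\mathbb E_{x\sim\rho}\langle b(x;c,S'),z\rangle+\tfrac\beta2\|z\|^2 .$$

(c) We have $\Phi(c,S')\ge2\langle c,1\rangle-1$ and $\Phi(0,S')\le B$. Hence $\Phi(0,S')\le\Phi(c,S')$ whenever $\langle c,1\rangle>B$.

**Proof.** Let $p=|S'|/|S|\ge1/2$.

(a) By the definition of $u$, we have $1/\beta\ge\langle\mathbf 1_{S'},-c-u\rangle\ge-B-up$. Thus $-u\le2(B+1)\le4B$. Also $V_f(x)-c(f)\le B$.

(b) Write $G(q)$ for the objective defining $U(x;c,S')$, and let $b=b(x;c,S')$. The vector $b$ maximizes $G(q)-u\langle q,1\rangle$ coordinatewise over nonnegative vectors supported on $S'$. It lies in $\mathcal W(S')$, so it maximizes $G$ there. Strong concavity gives $G(q)\le G(b)-\|q-b\|^2/(2\beta)$ on $\mathcal W(S')$. Therefore
$$G(q)-\langle q,z\rangle\le G(b)-\langle b,z\rangle-\langle q-b,z\rangle-\frac{\|q-b\|^2}{2\beta}\le G(b)-\langle b,z\rangle+\frac\beta2\|z\|^2 .$$
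Maximize over $q$ and integrate over $x$.

(c) Taking $q=\mathbf 1_{S'}/p$ gives $U\ge-2\langle c,1\rangle-1/\beta$. At $c=0$ we have $U\le B$. The last claim follows from $2B-1\ge B$. ∎

## D Generic Guarantee for Auction

Condition on the history at the start of a call Auction$(S,g,n)$ with $g\in[0,1]$. Let $\tau\le n$ be the number of rounds it plays.

**Theorem D.1.** In a $(C,\xi)$-smooth environment:

(i) If $f\in S$ certifies a gain of at least $g$, then $f$ is absent from the output with probability at most $e^{-\Lambda}$.

(ii) Whether or not $S$ contains a certificate,
$$\mathbb E\sum_{t\le\tau}(g-r_t)\le\Big(\frac{9C}\beta+30B\xi\Big)\mathbb E\tau+400B^2\beta(C+A\Lambda).$$

### D.1 Preliminaries

Let $\mathbb E_t$ denote expectation given everything up to and including $x_t$. The quantities $w_t,m_t,c_t,S_{t+1}$ and the events $\{t\le\tau\}$ and $\{t<\tau\}$ are determined at that point. So inside an expected sum over $t\le\tau$ or $t<\tau$, we may replace the $t$-th term by its $\mathbb E_t$-expectation.

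For $t\le\tau$ we have $I_t\subseteq S_t$, $|S_t|\ge|S|/2$, $c_t\ge0$ and $\langle c_t,1\rangle\le B$. Also $\langle w_t,1\rangle=1$ and $\|w_t\|^2=m_t$.

The vector $v_t$ is nonnegative and supported on $I_t$. For every bounded function $Y$ of the history and $(a_t,r_t,x_{t+1})$,
$$\langle v_t,1\rangle=1,\qquad \mathbb E_t[v_t(f)Y]=w_t(f)\,\mathbb E_t^f[Y],\qquad \mathbb E_t\|v_t\|^2\le Am_t. \tag{6}$$
The first identity is immediate. The second holds because $a_t$ has law $P_t(a)=\langle w_t,\pi(a\mid x_t)\rangle$, which is positive on the support of $\pi_f(\cdot\mid x_t)$ whenever $w_t(f)>0$. For the third, $v_t\le m_t/P_t(a_t)$ implies $\|v_t\|^2\le m_t/P_t(a_t)$, and $\mathbb E_t[1/P_t(a_t)]\le A$.

Define the total surplus
$$M=\frac1\beta\,\mathbb E\sum_{t\le\tau}m_t .$$
We never bound $M$. It cancels between the next three lemmas.

### D.2 Scores

**Lemma D.2.** Theorem D.1(i) holds, and
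$$\mathbb E\sum_{t\le\tau}\langle v_t,\delta_t\rangle\le64A\Lambda B^2\beta+\frac M4 .$$

**Proof.** Suppose $f$ certifies a gain of at least $g$. Then $\mathbb E_t^f\delta_t(f)\le0$, so (6) gives $\mathbb E_ty_t(f)\le2\eta Bw_t(f)$. We have $y_t\ge0$, and $e^{y-y^2/2}\le1+y$ for $y\ge0$. Hence
$$\mathbb E_t\,e^{Z_t(f)-Z_{t-1}(f)}\le\big(1+2\eta Bw_t(f)\big)e^{-2\eta Bw_t(f)}\le1 .$$
So $e^{Z_t(f)}$, stopped at $\tau$, is a nonnegative supermartingale starting at $1$. By Ville's maximal inequality, it ever exceeds $e^\Lambda$ with probability at most $e^{-\Lambda}$. This proves (i).

Each score rises by at most $1/2$ per round, and it changes in round $t$ only if $f\in S_t$. For $t\ge2$, this requires $Z_{t-2}(f)\le\Lambda$. Thus $Z_\tau\le\Lambda+1\le2\Lambda$ in every coordinate.

Since $v_t$ and $w_t$ have mean one and $y_t\le4\eta Bv_t$,
$$\langle Z_t-Z_{t-1},1\rangle=\eta\langle v_t,\delta_t\rangle-\tfrac12\|y_t\|^2\ge\eta\langle v_t,\delta_t\rangle-8\eta^2B^2\|v_t\|^2 .$$
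Summing and using (6) gives
$$\mathbb E\sum_{t\le\tau}\langle v_t,\delta_t\rangle\le\frac{2\Lambda}\eta+8\eta AB^2\beta M .$$
Substitute $\eta=1/(32AB^2\beta)$. ∎

### D.3 Prices

**Lemma D.3.**
$$\frac1\beta\,\mathbb E\sum_{t<\tau}\kappa_t\le\Big(\frac{9C}\beta+30B\xi\Big)\mathbb E\tau+360CB^2\beta+\frac M4 .$$

**Proof.** Fix $t<\tau$ and set
$$\Phi_t=\Phi(c_t,S_t),\qquad \lambda_t=\mathbb E_{x\sim\rho}\big\langle w_t,b(x;c_t,S_{t+1})\big\rangle,\qquad \nu_t=1+\frac{m_t}{36C},\qquad \alpha=\frac1{180CB\beta^2}.$$
Then $s_t=\alpha\kappa_t/\nu_t$. Lemma C.1(a) gives $\kappa_t\le5B\beta$, so
$$s_t\le\frac1{\beta(36C+m_t)}. \tag{7}$$

*Change of the potential.* Passing from $S_t$ to $S_{t+1}$ does not increase $\Phi$. By Lemma C.1(c), neither does a price reset. Apply Lemma C.1(b) with $z=s_tw_t$, and use $\beta s_tm_t\le1$ from (7):
$$\Phi_{t+1}-\Phi_t\le s_t(4-\lambda_t)+\tfrac\beta2s_t^2m_t\le s_t(5-\lambda_t). \tag{8}$$

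*Smoothness.* Let $\zeta=5B\beta\xi$. For each $f$, the function $x\mapsto b(x;c_t,S_{t+1})(f)$ is determined before $a_t$ is drawn and takes values in $[0,5B\beta]$. Applying Definition 2.1 to its level sets gives
$$\mathbb E_t^f[b_t(f)]\le C\,\mathbb E_{x\sim\rho}\big[b(x;c_t,S_{t+1})(f)\big]+\zeta .$$
By (6), it follows that $\mathbb E_t\kappa_t\le C\lambda_t+\zeta$. Put $\mu_t=(\mathbb E_t\kappa_t-\zeta)_+$. Then $\lambda_t\ge\mu_t/C$ and $\mu_t\le\mathbb E_t\kappa_t\le\mu_t+\zeta$.

Both $\lambda_t$ and $\nu_t$ are determined before $a_t$ is drawn, so (8) yields
$$\frac1\alpha\,\mathbb E_t[\Phi_{t+1}-\Phi_t]\le\frac{\mathbb E_t\kappa_t}{\nu_t}(5-\lambda_t)\le\frac1{\nu_t}\Big(5\mu_t+5\zeta-\frac{\mu_t^2}C\Big).$$
Since $\nu_t\ge1$,
$$\frac{\mu_t^2}C\ge(5+\nu_t)\mu_t-\frac C4(5+\nu_t)^2\ge(5+\nu_t)\mu_t-9C\nu_t^2 .$$
Combining the last two displays gives $\alpha^{-1}\mathbb E_t[\Phi_{t+1}-\Phi_t]\le5\zeta-\mu_t+9C\nu_t$. Therefore
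$$\mathbb E_t\kappa_t\le9C+\frac{m_t}4+6\zeta+\frac1\alpha\,\mathbb E_t[\Phi_t-\Phi_{t+1}].$$

Sum over $t<\tau$ and take expectations. Lemma C.1(c) gives $\Phi_1-\Phi_\tau\le B+1\le2B$, and $2B/\alpha=360CB^2\beta^2$. Dividing by $\beta$ proves the claim. ∎

### D.4 Handover

**Lemma D.4.**
$$\mathbb E\sum_{t<\tau}\langle v_t-w_{t+1},V(x_{t+1})\rangle\le\frac1\beta\,\mathbb E\sum_{t<\tau}\kappa_t+25B^2\beta+1-\frac M2 .$$

**Proof.** Let $D_t=V(x_{t+1})-c_t-u(x_{t+1};c_t,S_{t+1})$. Since $v_t$ and $w_{t+1}$ have the same mean,
$$\langle v_t-w_{t+1},V(x_{t+1})\rangle=\langle v_t,D_t\rangle-\langle w_{t+1},D_t\rangle+\langle v_t-w_{t+1},c_t\rangle .$$
We bound the three terms in turn.

*Outgoing hypotheses.* On $S_{t+1}$ we have $D_t\le b_t/\beta$, and everywhere $D_t\le5B$. As $v_t$ is supported on $S_t$,
$$\langle v_t,D_t\rangle\le\kappa_t/\beta+5B\langle v_t,\mathbf 1_{S_t\setminus S_{t+1}}\rangle .$$
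Let $k_t=|S_t\setminus S_{t+1}|/|S|$. By (6) and Cauchy–Schwarz, the last term has $\mathbb E_t$-expectation at most
$$5B\sqrt{m_tk_t}\le\frac{m_t}{4\beta}+25B^2\beta k_t .$$
Since $\sum_tk_t\le1$, the first terms contribute at most $\beta^{-1}\mathbb E\sum_{t<\tau}\kappa_t+M/4+25B^2\beta$.

*Incoming hypotheses.* On $I_{t+1}$ we have $D_t=b_t/\beta$, and $b_t$ vanishes elsewhere. So $\langle w_{t+1},D_t\rangle=m_{t+1}/\beta$. As $m_1=1$, the second terms contribute $-M+1/\beta\le-M+1$.

*Prices.* By (6) we may replace $\langle v_t,c_t\rangle$ by $\langle w_t,c_t\rangle$. We have $c_1=0$, $c_\tau\ge0$ and $c_{t+1}-c_t\le s_tw_t$. Hence
$$\sum_{t<\tau}\langle w_t-w_{t+1},c_t\rangle=\sum_{t<\tau}\langle w_{t+1},c_{t+1}-c_t\rangle-\langle w_\tau,c_\tau\rangle\le\sum_{t<\tau}s_tm_{t+1}.$$
By (7), $s_t\le1/(4\beta)$. So the third terms contribute at most $M/4$. ∎

### D.5 Proof of Theorem D.1

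Part (i) was proved in Lemma D.2. For (ii), the definition of $\delta_t$ gives
$$g-r_t=\langle v_t,\delta_t\rangle+\langle v_t,V(x_{t+1})\rangle-\langle v_t,V(x_t)\rangle .$$
By (6), $\mathbb E_t\langle v_t,V(x_t)\rangle=\langle w_t,V(x_t)\rangle$. Summing and shifting the index,
$$\mathbb E\sum_{t\le\tau}(g-r_t)\le\mathbb E\sum_{t\le\tau}\langle v_t,\delta_t\rangle+\mathbb E\sum_{t<\tau}\langle v_t-w_{t+1},V(x_{t+1})\rangle+B .$$
Apply Lemmas D.2–D.4. The multiples of $M$ cancel. The terms not involving $\mathbb E\tau$ add up to
$$B^2\beta(64A\Lambda+360C+25)+B+1\le400B^2\beta(C+A\Lambda).\qquad∎$$

## E Analysis: Proof of Theorem 3.1

### E.1 Guarantee for One Trial

Let trial $i$ have target $g_i$ and length $\tau_i$. Every call in the trial except the last returns a nonempty set of less than half the size of its input. So the trial makes at most $L$ calls. By Theorem D.1(ii), conditionally on the history at the start of the trial,
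$$\mathbb E\Big[\sum_{t\in\text{trial }i}(g_i-r_t)-30B\xi\tau_i\Big]\le\frac{9CT}\beta+400LB^2\beta(C+A\Lambda)=R .$$
There are at most $T$ trials, and whether a trial takes place is known at its start. Summing over trials gives
$$g^\star T-\mathbb E\sum_{t=1}^Tr_t\le30B\xi T+\mathbb E\sum_iX_i,\qquad X_i:=R+(g^\star-g_i)\tau_i. \tag{9}$$

### E.2 Concluding the Proof

Let $\mathcal E$ be the event that $f^\star$ is never removed by a call whose target is at most $g^\star$. There are at most $T$ calls, so Theorem D.1(i) gives $\mathbb P(\mathcal E^c)\le Te^{-\Lambda}=1/T$. We always have $\sum_iX_i\le T(R+1)$. Hence $\mathcal E^c$ contributes at most $R+1\le2R$ to (9).

Now assume $\mathcal E$. A refuted trial has $g_i=\bar g-\sigma>g^\star\ge0$. This has two consequences:

- The gap $\bar g-g^\star$ is nonincreasing and stays nonnegative.
- The step $\sigma$ is a power of two and is doubled only when $\sigma<1$, so $\sigma\le1$ throughout.

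Every trial has $g^\star-g_i\le\sigma$ and $\tau_i\le2R/\sigma$, so $X_i\le3R$.

Set aside the final trial, which may be cut short. Call an expired trial *far* if $\bar g-g^\star\ge5\sigma$, and *near* otherwise. A far trial has $g_i-g^\star\ge4\sigma$ and $\tau_i\ge R/\sigma$, so $X_i\le-3R$.

The step starts at $1$ and never exceeds $1$. Thus the number of refuted trials is at most $N_{\rm far}+N_{\rm near}$, the number of expired ones. It follows that
$$\sum_iX_i\le3R\,(1+2N_{\rm near}).$$

Between two expirations with the same step $\sigma$, some trial with step $\sigma/2$ is refuted, which lowers the gap by $\sigma/2$. So at most $10$ near trials have step $\sigma$. Expiration requires $R/\sigma\le T$, which leaves at most $1+\log_2T$ possible steps. Hence $N_{\rm near}\le10(1+\log_2T)$, and (9) gives
$$g^\star T-\mathbb E\sum_{t=1}^Tr_t\le R\,(65+60\log_2T)+30B\xi T .$$
Since $R=409B\sqrt{CTL(C+A\Lambda)}$, the theorem follows. ∎

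## F Proofs for the Applications

**Proof of Lemma 2.2.** This is the barycentric spanner argument of Awerbuch and Kleinberg (2008). Let the laws span a space of dimension $k\le d$, and fix a basis of it. The laws are bounded in total variation norm, so the determinants of their $k$-tuples are bounded.

Choose laws $P_1,\dots,P_k$ whose absolute determinant is at least half the supremum. By Cramer's rule, every law is a combination of these with coefficients in $[-2,2]$. It is therefore at most $2\sum_iP_i=2k\rho$, where $\rho=k^{-1}\sum_iP_i$. ∎

**Proof of Corollary 3.3.** Concatenate the episodes into one trajectory of length $T=KH$. It is $CH$-smooth with respect to $H^{-1}\sum_h\rho_h$.

For each hypothesis $(\pi,V)$ and each $\gamma\in\{0,1/T,\dots,K/T\}$, form the hypothesis $(\pi,V^{(\gamma)})$, where
$$V^{(\gamma)}(x_h)=V(x_h)+(h-1)\gamma\in[0,2].$$
Let $J=\mathbb E_{\rho_1}[V_f]$ and $\gamma=\lfloor KJ\rfloor/T$, so that $H\gamma\le J$.

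At layers $h<H$, (5) implies (2) for $(\pi_f,V_f^{(\gamma)})$ with gain $\gamma-\varepsilon$. At layer $H$, the next observation $x_1'$ has law $\rho_1$, and
$$\mathbb E^f\big[r_H+V_f^{(\gamma)}(x_1')\big]\ge V_f(x_H)-\varepsilon+J\ge V_f^{(\gamma)}(x_H)+\gamma-\varepsilon .$$
We have $(\gamma-\varepsilon)T\ge KJ-1-\varepsilon HK$. If $\gamma<\varepsilon$, the claim is trivial. Otherwise apply Theorem 3.1 with $B=2$.

It remains to check (5) in the three cases. Case 1 is the Bellman equation for $\pi$. In case 2, $V_f$ is within $\varepsilon/2$ of $V^\star$, so
$$\mathbb E^f[r_h+V_f(x_{h+1})]\ge Q^\star(x_h,\pi_f(x_h))-\varepsilon/2\ge V_f(x_h)-\varepsilon .$$
In case 3, the minimax Bellman equation gives (5) for each fixed action of the opponent. Given the learner's history, the two players' actions are independent. Averaging over the opponent's action therefore preserves both (5) and smoothness. ∎

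## G Extensions

**Proof of Theorem 3.4.** Treat each block of $\ell$ rounds as one round, and follow $\pi_{f_t}$ for the whole block. Use the block's average reward, and replace $V_f$ by $V_f/\ell$ and $B$ by $\max(1,B/\ell)$. Summing (2) over a block shows that certified gains are preserved.

In the definition of $v_t$, replace $\pi_f(a_t\mid x_t)$ by the product $p_t(f)$ of the probabilities that $\pi_f$ assigns to the block's actions. The environment's kernels cancel in likelihood ratios, so the first two properties in (6) still hold.

The quantity $A^{-\ell}/\langle w_t,p_t\rangle$ is the likelihood ratio of uniform actions to the learner's actions, so its mean is at most one. The third property in (6) thus holds with $A^\ell$ in place of $A$.

Appendices C–E use the actions only through (6). They use smoothness only to bound $\mathbb E_t^f[b_t(f)]$, which the hypothesis of the theorem supplies. So they apply to the $\lfloor T/\ell\rfloor$ blocks. Multiply the resulting bound by $\ell$, and add $\ell$ for the leftover rounds. ∎

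**Proof of Theorem 3.5.** For each round of a call, record the observation, action and reward. Record also $m_t$, $P_t(a_t)$, $s_t$, the level $u_t$ used in step 5, and whether prices were reset.

Given this record, the formulas of Algorithm 1 can be run for any single $f\in\mathcal F$. We start with $f\in S_1\cap I_1$, and put $f\in I_{t+1}$ exactly when $f\in S_{t+1}$ and $V_f(x_{t+1})-c_t(f)>u_t$. Say that $f$ *passes* if $f\in S_{\tau+1}$.

Modify Relay as follows. Let $S$ be the set of hypotheses that pass every call so far in the current trial. Run each call on a multiset of $N$ independent uniform samples from $S$, where $N=O(T^2+T\log A)$ is chosen below. Theorem D.1(ii) holds conditionally on the sample.

*Soundness.* For a hypothesis outside the sample, the second property in (6) becomes the inequality $\mathbb E_t[v_t(f)Y]\le w_t(f)\mathbb E_t^f[Y]$ for $Y\ge0$. The proof of Theorem D.1(i) uses it only with $Y=\delta_t(f)+2B\ge0$. So a hypothesis that certifies the target still fails a call with probability at most $e^{-\Lambda}$.

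*Progress.* Represent the environment as a deterministic function of the history and an independent random seed. Condition on the seed and on the past, both of which are independent of the new sample given $S$. Each of the at most $TA^T$ action sequences of the call then determines its observations and rewards.

For a fixed action sequence, passing is decided from $O(T)$ recorded real parameters by $O(T)$ arithmetic operations and comparisons. Goldberg and Jerrum (1995) show that a class decided from $k$ real parameters by $j$ such operations has VC dimension $O(kj)$. So the possible sets of passing hypotheses form a class of VC dimension $O(T^2)$.

Apply the VC uniform convergence theorem and a union bound over action sequences. For a suitable $N=O(T^2+T\log A)$, with probability at least $1/2$ the sample estimates the relative size in $S$ of every such set to within $1/4$. Call such a sample *representative*.

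A call with a representative sample either ends the trial or shrinks $S$ to at most $3/4$ of its size. A trial therefore contains at most $1+\log_{4/3}|\mathcal F|$ such calls. Each call is representative with conditional probability at least $1/2$, so the expected number of calls in a trial is at most $2(1+\log_{4/3}|\mathcal F|)\le5L$. Appendix E now applies with $5L$ in place of $L$.

Each round sorts $N$ numbers to find $u_t$, and the whole run uses $O(TN)$ sampler calls. ∎
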